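# CERTIFICATE STOPPING WITH SHORTER PROOFS: ONE COST EQUATION AND A REDUCTION BY ODDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certificate stopping asks small language models first, returns the first answer that a verifier accepts, and gives any unspent budget to a large model. The paper that introduces it proves a cost identity, which is its main theorem, an admission threshold, and a four-part theorem on choosing the small models. This note reproves all three at full strength, using none of that paper's lemmas.

For the main theorem we fall short of a strictly simpler proof. The known proof is an average followed by a cancellation, and ours only compresses it. The gains are in the other two theorems. The admission threshold is the cost identity in different notation, so it needs no derivation of its own. The hardest step of the selection theorem, an NP-hardness reduction, originally uses second- and third-order estimates of logarithms and exponentials. When the weights are encoded as odds, it follows from the union bound, the expansion of a product, and $(2W-1)(2W+1)<4W^2$.

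## 1 INTRODUCTION

A cheap first attempt saves money when its answer is accepted. When it is rejected, it has used up part of the budget of the large model behind it. Anonymous (2027), called the *source paper* below, studies this trade under a cap on each request. Its Theorem 1 factors the average cost, its Theorem 4 decides whether one more small model lowers that cost, and its Theorem 9 treats the choice of a whole set of small models.

**The remaining problem.** The three proofs offer unequal room for simplification. Theorem 1 follows almost at once from its definitions. Theorem 4 repeats the same accounting in new variables. Theorem 9 is the only one that needs estimates, because its reduction must recover a sum of integers from a product of probabilities.

**Our approach.** We do the accounting once. In the reduction we make the *odds* $q/(1-q)$ of acceptance proportional to the integer weights, where the source paper does this with the probability $q$. The large model in that theorem already has odds proportional to its budget, so it becomes one more event of the same kind.

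**Contributions.**

1) *One equation gives both cost theorems.* They are two ways of writing one coefficient of equation (1) (Theorems 1 and 2).
2) *The selection theorem needs no Taylor estimates.* We prove all four parts (Theorem 3). The new step is the reduction in Appendix B.3.

**Scope.** The first contribution is one of exposition. The second replaces an argument by a more elementary one, but it concerns the source paper's Theorem 9 and not its main theorem. The only outside result used is the NP-completeness of Subset Sum.

## 2 ONE CERTIFIER UNDER A PER-REQUEST BUDGET

**Definition 1 (Setting).**

1) *Requests.* A random request $X$, with any distribution, reaches a small model $a$, the *certifier*, with budget $b(X)$.
2) *Verdict.* $R$ is the event that the verifier rejects the answer of $a$, and $q\triangleq1-\Pr[R]$.
3) *Costs.* The certifier costs $c_a=c_a(X)$. Under a cap $b$, the large model $P$ costs $c_P(X;b)$. Put $L\triangleq c_P(X;b(X))$ and $L'\triangleq c_P(X;b(X)-c_a)$. All costs are nonnegative and have finite means.
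4) *Policy.* The policy always pays $c_a$, and on $R$ it also pays $L'$. Its *cost ratio* $\Gamma$ is its mean cost divided by $\mathbb E[L]$, the mean cost of calling $P$ at once.
5) *Recorded case.* Here $X$ is uniform on $n$ recorded requests and $b(X)$ is the full cap of $P$. The shortened call is charged for a prefix of the recorded answer, so $L'\le L$.

When $\mathbb E[L]>0$ and $\Pr[R]>0$, item 4 reads

$$\Gamma=\alpha+(1-q)\,s,\qquad\text{where}\quad \alpha\triangleq\frac{\mathbb E[c_a]}{\mathbb E[L]},\quad s\triangleq\frac{\mathbb E[L'\mid R]}{\mathbb E[L]}.\tag{1}$$

The first theorem writes $s$ as a product. Its recorded case is the source paper's main theorem.

**Theorem 1 (Cost identity; source Theorem 1).** *Suppose $\Pr[R]>0$ and $\mathbb E[L\mid R]>0$. Then*

$$\Gamma=\alpha+(1-q)\,\kappa\,\tau,\qquad\text{where}\quad\kappa\triangleq\frac{\mathbb E[L\mid R]}{\mathbb E[L]},\quad\tau\triangleq\frac{\mathbb E[L'\mid R]}{\mathbb E[L\mid R]}.$$

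*If $L'\le L$ on $R$, as in the recorded case, then $\tau\le1$.*

*Proof.* See Appendix A.1. □

The second theorem writes $s$ as a difference.

**Theorem 2 (Admission; source Theorem 4).** *Suppose that $\mathbb E[L]$, $\mathbb E[c_a]$ and $\Pr[R]$ are positive, as is needed to define*

$$\rho\triangleq\frac{\mathbb E[c_a]}{\mathbb E[L]},\qquad e\triangleq\frac{\mathbb E[L]-\mathbb E[L'\mid R]}{\mathbb E[c_a]}.$$

*If $1-\rho e>0$, then $\Gamma<1$ exactly when $q>\rho(1-e)/(1-\rho e)$.*

*Proof.* See Appendix A.2. □

Neither theorem assumes independence, constant costs or an exact verifier.

## 3 SEVERAL CERTIFIERS UNDER A SHARED BUDGET

**Definition 2 (Portfolios).**

1) *Models.* Certifier $i\in\{1,\dots,m\}$ has a fixed cost $c_i>0$ and is accepted with probability $q_i\in(0,1)$. Accepted answers are correct. With budget $b\in[0,B]$, the large model succeeds with probability $\sigma(b)<1$, and $\sigma$ is nondecreasing. For each $b$, these $m+1$ events are mutually independent.
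2) *Policies.* A set $S$ is *feasible* if $c(S)\triangleq\sum_{i\in S}c_i\le B$. Its members run in some order until one is accepted. If none is, the large model runs on the remaining budget.
3) *Objective.* Put $\nu_i\triangleq-\log(1-q_i)$, $\Lambda(b)\triangleq-\log(1-\sigma(b))$ and
$$H(S)\triangleq\sum_{i\in S}\nu_i+\Lambda(B-c(S)).$$
Let $H^*$ be the maximum of $H$ over feasible sets. A feasible set attaining it is *optimal*.
4) *Prefixes.* Number the certifiers so that the densities $d_i\triangleq\nu_i/c_i$ are nonincreasing. For $0\le k\le m$, put $S_k\triangleq\{1,\dots,k\}$ and $C_k\triangleq c(S_k)$. Let $S_g$ maximize $H$ among the feasible prefixes.
5) *Relaxation.* For $0\le t\le\min\{B,C_m\}$, put
$$g(t)\triangleq\max\Big\{\sum_i\nu_ix_i:\ x\in[0,1]^m,\ \sum_ic_ix_i\le t\Big\},\qquad F(t)\triangleq g(t)+\Lambda(B-t).$$

**Theorem 3 (Portfolio design; source Theorem 9).**

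*(i)* Order. *In every order, a feasible set $S$ fails with probability $\exp(-H(S))$. Nondecreasing order of $c_i/q_i$ minimizes its expected certifier cost.*

*(ii)* Affine case. *Suppose $C_m\le B$ and $\Lambda$ is affine with slope $\lambda$ on $[B-C_m,B]$. Then $H(S)=\Lambda(B)+\sum_{i\in S}(\nu_i-\lambda c_i)$. The set $\{i:\nu_i>\lambda c_i\}$ is optimal, and indices with equality may be added freely. For $\lambda=0$ this set contains every certifier.*

*(iii)* Greedy prefix. *Let $t^*$ maximize $F$; a maximizer exists if $\Lambda$ is continuous. If $t^*=C_m$, then $S_m$ is feasible and optimal. Otherwise write $t^*=C_{f-1}+\theta c_f$ with $0\le\theta<1$. Then*

$$H^*-H(S_g)\le\theta\nu_f,$$

*so the failure probability of $S_g$ is within a factor $(1-q_f)^{-\theta}\le(1-q_f)^{-1}$ of the optimum. If moreover $\Lambda$ is concave, $C_f\le B$, and $\lambda_f$ is a supergradient of $\Lambda$ at $B-C_f$, then also*

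$$H^*-H(S_g)\le\big((1-\theta)(c_f\lambda_f-\nu_f)\big)_+,$$

*so $S_g$ is optimal when $\lambda_f\le d_f$. If all costs are equal, $S_g$ is optimal for every nondecreasing $\Lambda$.*

*(iv)* Complexity. *Consider instances with positive integer costs and budget in binary, rational $q_i$, and $\Lambda(b)=\log(1+\lambda b)$ for a given rational $\lambda\ge0$. It is NP-complete to decide whether some feasible set fails with at most a given rational probability. This holds even if $\lambda>0$ and each $q_i$ has $O(\log\sum_jc_j)$ bits. The problem is in P when $B$ is polynomially bounded. For positive integer costs and budget and any $\Lambda$ given by an evaluation oracle, an optimal set can be found with $O(mB)$ exact arithmetic operations and comparisons.*

*Proof.* See Appendices B.2 and B.3. □

The reduction uses one lemma, a form of the classical Weierstrass product inequalities. An event of probability $p<1$ has *odds* $p/(1-p)$.

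**Lemma 4 (Total odds).** *If finitely many independent events have odds summing to $u$, then the probability that at least one occurs lies between $u/(1+u)$ and $u$.*

*Proof.* See Appendix B.1. □

## 4 COMPARISON OF THE PROOFS

| Source result | Proof in the source paper | Proof here | Change |
|---|---|---|---|
| Theorem 1 | Average the cost, then multiply and divide | $s=\kappa\tau$ in (1) | Same idea, compressed |
| Theorem 4 | Recompute both policies' costs and subtract | $s=1-\rho e$ in (1) | Second derivation removed |
| Theorem 9(i), (ii) and the algorithm in (iv) | Interchange, termwise maximization, dynamic program | The same | None |
| Theorem 9(iii) | Fractional knapsack | The same relaxation, with one inequality used at two prefixes | Same idea, reorganized |
| Hardness in Theorem 9(iv) | Two-sided estimate of $-\log(1-y)$, a bound on the summed errors, a quadratic Taylor threshold, a cubic remainder estimate | Lemma 4 and $(2W-1)(2W+1)<4W^2$ | All analytic estimates removed |

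The source paper sets $q_i=\varepsilon w_i$ with $\varepsilon=1/(4(\sum_jw_j)^2)$ and tests the failure probability against $1-\varepsilon W+(\varepsilon W)^2/2$. It must then compare both the product and the threshold with an exponential. Here the success threshold is $1/(2W+1)$, and every quantity in the argument is rational.

## 5 RELATED WORK

**Cascade costs.** Equation (1) is standard. Zellinger & Thomson (2025) compute a cascade's expected cost when costs are independent of the confidence scores. Bouchard (2026, Appendix A.3) lets the large model's cost depend on the score, which is the effect that $\kappa$ measures. For constant costs, Dou et al. (2026) give the break-even rule $q>\rho$, the case $e=0$ of Theorem 2. Liu et al. (2026) trace that rule and the cost formula to earlier work on classifiers that may abstain. The factors $\kappa$, $\tau$ and $e$, and the statements of all three theorems, come from the source paper.

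**Ordering and knapsack.** The ratio order and its interchange proof go back to Mitten (1960) and Simon & Kadane (1975). The greedy solution of the fractional knapsack problem is due to Dantzig (1957), and the dynamic program to Bellman (1957).

**Reductions between sums and products.** Scaling so that a product of probabilities imitates a sum is an established device. Eppstein & Lueker (2001) encode Subset Sum in exponentials and then bound the precision required. Agnetis et al. (2021) use a product expansion with an explicit second-order remainder, which they credit to Hermans et al. (2019). Pferschy et al. (2019) pass from products to sums by rounding logarithms. These papers treat other problems. Our reduction keeps the source paper's plan: costs equal to the weights, a budget equal to the target, and a large model half as productive as a certifier. Only the encoding by odds and the resulting threshold are ours. We know of no earlier use of them for this problem, although so elementary a device may have appeared elsewhere.

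## 6 LIMITATIONS AND CONCLUSION

**Limitations.** We do not claim a proof of the cost identity that is simpler in substance than the simplest one known. Once $\mathbb E[L\mid R]$ is cancelled, the identity is the definition of the policy's mean cost, and we see no further step to remove. Theorem 3 retains the source paper's independence assumption. We do not address that paper's experiments or its other results.

**Conclusion.** The two cost theorems of certificate stopping are a single accounting equation. The selection theorem follows from classical knapsack arguments and a reduction that compares two fractions.

## REFERENCES

A. Agnetis, B. Hermans, R. Leus, and S. Rostami. Time-critical testing and search problems. arXiv:2101.05473, 2021.

Anonymous. Certificate stopping: Exact verifiers and a per-request cost cap for language models. Under review at ICLR, 2027.

R. Bellman. *Dynamic Programming*. Princeton University Press, 1957.

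D. Bouchard. Is escalation worth it? On the depth of LLM cascades. arXiv:2605.06350, 2026.

G. B. Dantzig. Discrete-variable extremum problems. *Operations Research*, 5(2), 1957.

Y. Dou, S. Lian, and S. Li. Conformal cascade: Distribution-free accuracy guarantees for multi-tier LLM inference. arXiv:2607.25018, 2026.

D. Eppstein and G. S. Lueker. The minimum expectation selection problem. arXiv:cs/0110011, 2001.

B. Hermans, H. Hamers, R. Leus, and R. Lindelauf. Timely exposure of a secret project: Which activities to monitor? *Naval Research Logistics*, 2019.

R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pp. 85–103, 1972.

I. Liu et al. The worst-case expected cost of asking language models in sequence. arXiv:2604.23577, 2026.

L. G. Mitten. An analytic solution to the least cost testing sequence problem. *Journal of Industrial Engineering*, 11:17, 1960.

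U. Pferschy, J. Schauer, and C. Thielen. The product knapsack problem: Approximation and complexity. arXiv:1901.00695, 2019.

H. A. Simon and J. B. Kadane. Optimal problem-solving search: All-or-none solutions. *Artificial Intelligence*, 6(3):235–247, 1975.

M. J. Zellinger and M. Thomson. Rational tuning of LLM cascades via probabilistic modeling. arXiv:2501.09345, 2025.

## A PROOFS FOR ONE CERTIFIER

The policy's mean cost is $\mathbb E[c_a]+\Pr[R]\,\mathbb E[L'\mid R]$. Dividing by $\mathbb E[L]$ gives (1).

### A.1 Proof of Theorem 1 (cost identity)

The hypotheses and $L\ge0$ give $\mathbb E[L]>0$. Since $\kappa\tau=s$, the identity is (1). Averaging $L'\le L$ over $R$ gives $\tau\le1$. □

### A.2 Proof of Theorem 2 (admission)

Since $\rho=\alpha$ and $1-\rho e=s$, equation (1) gives

$$1-\Gamma=q(1-\rho e)-\rho(1-e).$$

As $1-\rho e>0$, this is positive exactly when $q>\rho(1-e)/(1-\rho e)$. □

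## B PROOFS FOR SEVERAL CERTIFIERS

### B.1 Proof of Lemma 4 (total odds)

An event with odds $o_j$ has probability at most $o_j$, so the union bound gives the upper estimate. No event occurs with probability $1/\prod_j(1+o_j)$. Expanding the product shows that this is at most $1/(1+u)$, which gives the lower estimate. □

### B.2 Proof of Theorem 3, parts (i)–(iii)

*(i)* The policy fails exactly when every member of $S$ is rejected and the large model fails with budget $B-c(S)$. By independence, this has probability

$$\big(1-\sigma(B-c(S))\big)\prod_{i\in S}(1-q_i)=\exp(-H(S)).\tag{2}$$

Suppose $i$ is reached with probability $r$ and is followed directly by $j$. Swapping the two lowers the expected certifier cost by $r(q_jc_i-q_ic_j)$, which is nonnegative if $c_i/q_i\ge c_j/q_j$. Such swaps turn any order into any prescribed nondecreasing one.

*(ii)* Every set is feasible, and $\Lambda(B-c(S))=\Lambda(B)-\lambda c(S)$. Substitute this into $H$ and keep the positive terms.

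*(iii)* Let $C_{k-1}\le t\le C_k$, and let $x$ be admissible in the definition of $g(t)$. The number $\nu_i-d_kc_i$ is nonnegative for $i<k$ and nonpositive for $i\ge k$. Hence

$$\sum_i\nu_ix_i\le d_kt+\sum_i(\nu_i-d_kc_i)x_i\le\sum_{i<k}\nu_i+d_k(t-C_{k-1}).$$

Filling the budget $t$ in index order gives equality. So $g$ is continuous, has slope $d_k$ between $C_{k-1}$ and $C_k$, and satisfies $g(C_k)=\sum_{i\le k}\nu_i$. In particular, $F$ attains its maximum if $\Lambda$ is continuous.

Every feasible $S$ satisfies $H(S)\le F(c(S))$, with equality for prefixes. Therefore

$$H^*-H(S_g)\le H^*-H(S_k)\le F(t^*)-F(C_k)\qquad\text{whenever }C_k\le B.\tag{3}$$

If $t^*=C_m$, take $k=m$. Otherwise take $k=f-1$. Since $\Lambda$ is nondecreasing,

$$F(t^*)-F(C_{f-1})=\theta\nu_f+\Lambda(B-t^*)-\Lambda(B-C_{f-1})\le\theta\nu_f.$$

By (2), the failure probabilities then differ by a factor of at most $\exp(\theta\nu_f)=(1-q_f)^{-\theta}$.

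For the second bound, take $k=f$ in (3). Since $C_f-t^*=(1-\theta)c_f$, the supergradient inequality gives

$$F(t^*)-F(C_f)=-(1-\theta)\nu_f+\Lambda(B-t^*)-\Lambda(B-C_f)\le(1-\theta)(c_f\lambda_f-\nu_f).$$

The right side is nonpositive when $\lambda_f\le d_f$.

If all costs are equal, every feasible $S$ has $c(S)=C_{|S|}$. Then $H(S)\le F(C_{|S|})=H(S_{|S|})\le H(S_g)$. □

### B.3 Proof of Theorem 3, part (iv)

*Hardness.* Subset Sum asks, for positive integers $w_1,\dots,w_m$ and $W$ in binary, whether some subset of the $w_i$ sums to $W$. It is NP-complete (Karp, 1972), and we may assume $W\le\sum_iw_i$. Set

$$c_i=w_i,\qquad B=W,\qquad q_i=\frac{w_i}{2W^2+w_i},\qquad\lambda=\frac1{4W^2}.$$

Ask for success probability at least $1/(2W+1)$, that is, failure probability at most $2W/(2W+1)$. All these numbers have $O(\log\sum_iw_i)$ bits and are computable in polynomial time.

Certifier $i$ has odds $w_i/(2W^2)$. Since $1-\sigma(b)=1/(1+\lambda b)$, the large model has odds $\lambda b$ with budget $b$. A feasible set of cost $t$, together with the large model, therefore has total odds

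$$u=\frac{t}{2W^2}+\frac{W-t}{4W^2}=\frac{W+t}{4W^2}.$$

If $t=W$, then $u=1/(2W)$, and Lemma 4 gives success probability at least

$$\frac{u}{1+u}=\frac1{2W+1}.$$

Otherwise $t\le W-1$, and Lemma 4 gives success probability at most

$$u\le\frac{2W-1}{4W^2}<\frac1{2W+1}.$$

So a feasible set meets the target exactly when its weights sum to $W$.

*Membership in NP.* Given $S$, the probability (2) equals $\prod_{i\in S}(1-q_i)\big/\big(1+\lambda(B-c(S))\big)$. This rational number has polynomial length and can be compared with the target exactly.

*Algorithm.* For $0\le t\le B$, let $A_i(t)$ be the largest value of $\sum_{j\in S}\nu_j$ over sets $S\subseteq\{1,\dots,i\}$ of cost exactly $t$. Take it to be $-\infty$ if there is no such set, and also for $t<0$. Then $A_0(0)=0$ and

$$A_i(t)=\max\{A_{i-1}(t),\ \nu_i+A_{i-1}(t-c_i)\},\qquad H^*=\max_{t\in\{0,\dots,B\}}\big(A_m(t)+\Lambda(B-t)\big).$$

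Filling the table and tracing back an optimal set takes $O(mB)$ operations and $B+1$ oracle calls.

For the rational instances, store $\exp(-A_i(t))$ at each finite entry. It is a product of at most $m$ of the numbers $1-q_j$, so it has polynomial length. Sums become products, maxima become minima, and the last step divides by $1+\lambda(B-t)$. The running time is polynomial in $B$ and the input length, so the problem is in P when $B$ is polynomially bounded. □
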